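# A Short Proof of the Dynamic Regret Bound for Distributed Online Frank-Wolfe Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the distributed online Frank-Wolfe algorithm with gradient tracking over a time-varying network. Zhang, Shi, Zhang and Yuan bounded its dynamic regret by $\mathcal O(\sqrt{T(1+H_T)}+D_T)$, where $H_T$ is the function variation and $D_T$ is the gradient variation. Their analysis follows the network average of the decisions. We follow the worst agent instead, whose optimality gap cannot grow under communication. The proof then consists of one scalar recursion and one elementary lemma, and no constant in the resulting bound is larger than the original one. As a by-product, we show that the term $D_T$ can be removed from the rate.

## 1. Introduction

Networks of agents that learn from streaming data are commonly modelled by distributed online optimization. Each round $t$ has three stages:

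1. Each agent $i\in\mathcal V=\{1,\dots,n\}$ commits to a point $x_{i,t}$ of a compact convex set $X\subset\mathbb R^d$.
2. It gains access to a private convex loss $f_{i,t}$.
3. It communicates with its neighbors and computes $x_{i,t+1}$.

Let $F_t=\sum_{i=1}^n f_{i,t}$ and $x_t^*\in\arg\min_{x\in X}F_t(x)$. Agent $j$ is judged by its dynamic regret

$$\mathbf{Regret}_d^j(T)=\sum_{t=1}^T\big[F_t(x_{j,t})-F_t(x_t^*)\big].\tag{1}$$

Frank-Wolfe (FW) methods suit this problem when linear minimization over $X$ is much cheaper than projection. Hazan and Kale (2012) brought them to online learning, and Zhang et al. (2017) extended that work to networks. For a fixed objective, Wai et al. (2017) combined the FW step with gradient tracking.

Bounds on (1) must account for how quickly the losses change (Besbes et al., 2015). We use the *function variation* $H_T=\sum_{t=1}^T h_t$ and the *gradient variation* $D_T=\sum_{t=1}^T\omega_t$, where

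$$h_t=\max_{i\in\mathcal V}\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|,\qquad \omega_t=\max_{i\in\mathcal V}\max_{x\in X}\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|.$$

Kalhan et al. (2021) bounded the dynamic regret of centralized online FW, and Wan et al. (2023) sharpened their analysis. For networks, Zhang et al. (2023a) proposed Algorithm DOFW-CO and proved the theorem that is our subject. Variants with quantized messages and with several FW steps per round followed (Zhang et al., 2023b, 2023c).

These three distributed analyses share one plan (Table 1). They derive the dynamics of the network average, compare the decisions and gradient trackers with their averages, bound the regret of the average, and transfer that bound to each agent.

**Table 1.** Dynamic regret analyses of online FW for smooth convex losses.

| Reference | Setting | Gap is followed at | Regret bound |
|---|---|---|---|
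| Wan et al. (2023) | Centralized | The single decision | $\mathcal O(\sqrt{T(1+H_T)})$ |
| Zhang et al. (2023a) | DOFW-CO | The network average | $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ |
| Zhang et al. (2023b) | Suitably quantized messages | The network average | $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ |
| Zhang et al. (2023c) | $\mathcal O(T^{1+\theta})$ FW steps, $0<\theta<1$ | The network average | $\mathcal O(T^{1-\theta}+H_T)$ |
| This paper | DOFW-CO | The worst agent | $\mathcal O(\sqrt{T(1+H_T)})$ |

This paper has two contributions.

Firstly, we prove Theorem 1 of Zhang et al. (2023a), including its explicit constants, without forming a network average. By convexity, communication cannot increase the largest optimality gap among the agents. That gap therefore obeys the ordinary FW recursion, with an error given by two diameters. One lemma bounds both diameters. Since the largest gap dominates every agent's gap, nothing has to be transferred at the end.

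Secondly, the proof uses gradients only through their inner products with differences of feasible points. This lets us remove $D_T$ from the rate without changing the algorithm or the assumptions.

The individual tools are known:

- The inexact FW inequality is standard (Jaggi, 2013; Wai et al., 2017).
- Taking the descent step on $F_t$ before passing to $F_{t+1}$ is the device of Wan et al. (2023, Lemma 2).
- That averaging shrinks the agents' convex hull is a classical principle of consensus theory (see Moreau, 2005).
- Lemma 1 is a diameter form of the usual perturbed consensus estimate (see Sundhar Ram et al., 2010). Applying such an estimate first to decisions and then to trackers, together with the conservation identity (6), follows Wai et al. (2017) and Zhang et al. (2023a).

What we add is the use of the worst agent's gap as the potential, with disagreement measured by diameters.

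**Notation.** $\|\cdot\|$ is the Euclidean norm, and $[A]_{ik}$ is the $(i,k)$ entry of $A$. Sums and maxima over agents run over $\mathcal V$. The diameter of a family $z_t=(z_{1,t},\dots,z_{n,t})$ is $\Delta(z_t)=\max_{i,k}\|z_{i,t}-z_{k,t}\|$.

## 2. Problem Formulation

### 2.1. The Optimization Problem

At round $t$ the agents communicate over a directed graph $\mathcal G_t$ with a nonnegative weight matrix $A_t$. The entry $[A_t]_{ik}$ is positive exactly when $k=i$ or agent $k$ sends to agent $i$. The losses are convex and differentiable on $X$. We keep the hypotheses of Zhang et al. (2023a), for all agents and rounds.

**Assumption 1.** (a) Every positive entry of $A_t$ exceeds a constant $\zeta>0$. (b) $A_t$ is doubly stochastic. (c) For some integer $Q\ge1$, the union of $\mathcal G_{mQ+1},\dots,\mathcal G_{(m+1)Q}$ is strongly connected for each integer $m\ge0$.

**Assumption 2.** There is $M>0$ with $\|x-x'\|\le M$ for all $x,x'\in X$.

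**Assumption 3.** $|f_{i,t}(x)-f_{i,t}(x')|\le L_X\|x-x'\|$ for all $x,x'\in X$.

**Assumption 4.** $\|\nabla f_{i,t}(x)-\nabla f_{i,t}(x')\|\le G_X\|x-x'\|$ for all $x,x'\in X$.

**Remark 1.** Convexity and Assumption 4 give, for $x,x'\in X$,

$$0\le f_{i,t}(x')-f_{i,t}(x)-\langle\nabla f_{i,t}(x),x'-x\rangle\le\frac{G_X}{2}\|x'-x\|^2.\tag{2}$$

We quote only one result, which concerns matrix products alone and is also quoted in the original proof. Let $\Phi(t,s)=A_tA_{t-1}\cdots A_s$ for $t\ge s\ge1$, and let $\beta=1-\zeta/(4n^2)$. Under Assumption 1, Corollary 1 of Nedić et al. (2008) gives, for all $i,k$,

$$\Big|[\Phi(t,s)]_{ik}-\frac1n\Big|\le\beta^{\lceil (t-s+1)/Q\rceil-2}\le\Gamma\sigma^{t-s},\tag{3}$$

where $\sigma=\beta^{1/Q}$ and $\Gamma=\beta^{(1-2Q)/Q}$. We write $\kappa=2\Gamma/(1-\sigma)$.

## 3. Algorithm and Convergence Analysis

### 3.1. Algorithm DOFW-CO

We write $y_{i,t}$ for the tracker that Zhang et al. (2023a) denote by $\widehat\nabla f_{i,t}$. The zero initialization below reproduces their separate rule for $t=1$.

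**Algorithm 1** (DOFW-CO; Zhang et al., 2023a). Choose $x_{i,1}\in X$ and $0<\alpha\le1$, and set $y_{i,0}=g_{i,0}=0$. For $t=1,\dots,T$, each agent $i$ computes

$$\begin{aligned}
\hat x_{i,t}&=\sum_k[A_t]_{ik}\,x_{k,t},\qquad g_{i,t}=\nabla f_{i,t}(\hat x_{i,t}),\\
y_{i,t}&=\sum_k[A_t]_{ik}\,(y_{k,t-1}+g_{k,t}-g_{k,t-1}),\\
v_{i,t}&\in\arg\min_{v\in X}\langle y_{i,t},v\rangle,\qquad x_{i,t+1}=\hat x_{i,t}+\alpha(v_{i,t}-\hat x_{i,t}).
\end{aligned}$$

All $x_{i,t}$ and $\hat x_{i,t}$ are convex combinations of points of $X$, so they lie in $X$.

### 3.2. Main Convergence Results

Define the gap of the worst agent,

$$r_t=\max_i F_t(x_{i,t})-F_t(x_t^*)\ \ge 0.$$

Like $H_T$ and $D_T$, the quantity $r_{T+1}$ involves the losses $f_{i,T+1}$. If these are not given, take $f_{i,T+1}=f_{i,T}$.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies, for all $T\ge1$ and $j\in\mathcal V$,*

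$$\mathbf{Regret}_d^j(T)\le\sum_{t=1}^T r_t\le B_1+B_2\,\alpha T+\frac{2n}{\alpha}H_T+\frac{B_3}{\alpha}+B_4D_T,\tag{4}$$

*where*

$$\begin{aligned}
B_1&=nM\kappa\Big(\sum_i\|g_{i,1}\|+(1+n\kappa)G_X\sum_i\|x_{i,1}\|\Big),&\qquad B_3&=nL_XM,\\
B_2&=n^2\kappa(2+n\kappa)G_XM^2+\tfrac12 nG_XM^2,& B_4&=n^2M\kappa.
\end{aligned}$$

*Proof.* The first inequality follows from the definition of $r_t$. We prove the second in two steps.

*Step 1: a recursion for $r_t$.* Fix $i$ and $t$. The point $\hat x_{i,t}$ is a convex combination of the $x_{k,t}$, and $F_t$ is convex. Hence

$$F_t(\hat x_{i,t})-F_t(x_t^*)\le r_t.\tag{5}$$

The columns of $A_t$ sum to one, so $\sum_k(y_{k,t}-g_{k,t})$ does not depend on $t$. It vanishes at $t=0$, and therefore

$$\sum_k y_{k,t}=\sum_k\nabla f_{k,t}(\hat x_{k,t}).\tag{6}$$

It follows that

$$\nabla F_t(\hat x_{i,t})-ny_{i,t}=\sum_k\big[\nabla f_{k,t}(\hat x_{i,t})-\nabla f_{k,t}(\hat x_{k,t})\big]+\sum_k\big[y_{k,t}-y_{i,t}\big].$$

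This vector has norm at most $n\varepsilon_t$, where $\varepsilon_t=G_X\Delta(\hat x_t)+\Delta(y_t)$. The choice of $v_{i,t}$ gives $\langle y_{i,t},v_{i,t}-x_t^*\rangle\le0$, so

$$\langle\nabla F_t(\hat x_{i,t}),v_{i,t}-x_t^*\rangle\le nM\varepsilon_t.\tag{7}$$

Now use (2) summed over the agents, and then (7) together with the convexity bound $\langle\nabla F_t(\hat x_{i,t}),x_t^*-\hat x_{i,t}\rangle\le F_t(x_t^*)-F_t(\hat x_{i,t})$:

$$\begin{aligned}
F_t(x_{i,t+1})-F_t(x_t^*)&\le F_t(\hat x_{i,t})-F_t(x_t^*)+\alpha\langle\nabla F_t(\hat x_{i,t}),v_{i,t}-\hat x_{i,t}\rangle+\tfrac12nG_XM^2\alpha^2\\
&\le(1-\alpha)\big[F_t(\hat x_{i,t})-F_t(x_t^*)\big]+\alpha nM\varepsilon_t+\tfrac12nG_XM^2\alpha^2.
\end{aligned}$$

Passing from $F_t$ to $F_{t+1}$ changes every value on $X$, and hence also the minimum value, by at most $nh_t$. Applying (5) and maximizing over $i$ gives

$$r_{t+1}\le(1-\alpha)r_t+2nh_t+\alpha nM\varepsilon_t+\tfrac12nG_XM^2\alpha^2.$$

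Sum over $t=1,\dots,T$ and divide by $\alpha$. Since $r_{T+1}\ge0$, and $r_1\le nL_XM$ by Assumptions 2 and 3,

$$\sum_{t=1}^Tr_t\le\frac{nL_XM+2nH_T}{\alpha}+\tfrac12nG_XM^2\alpha T+nM(G_XS_x+S_y),\tag{8}$$

where $S_x=\sum_{t=1}^T\Delta(\hat x_t)$ and $S_y=\sum_{t=1}^T\Delta(y_t)$.

*Step 2: the two diameters.* Lemma 1 in the Appendix says that the diameters of a repeatedly mixed sequence sum to at most $\kappa$ times its total input.

With $\hat x_{i,0}=0$, the sequence $\hat x_t$ has inputs $x_{i,1}$ in round $1$ and $\alpha(v_{i,t-1}-\hat x_{i,t-1})$ in round $t\ge2$. Thus

$$S_x\le\kappa\Big(\sum_i\|x_{i,1}\|+nM\alpha T\Big).\tag{9}$$

The sequence $y_t$ has inputs $g_{i,t}-g_{i,t-1}$. Because $\hat x_{i,t+1}$ is a convex combination of the $x_{k,t+1}$, for $1\le t<T$ we have

$$\|g_{i,t+1}-g_{i,t}\|\le\omega_t+G_X\max_k\|x_{k,t+1}-\hat x_{i,t}\|\le\omega_t+G_X\big(\alpha M+\Delta(\hat x_t)\big).$$

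Thus

$$S_y\le\kappa\Big(\sum_i\|g_{i,1}\|+nD_T+nG_XM\alpha T+nG_XS_x\Big).\tag{10}$$

Combining (10) with (9) gives

$$G_XS_x+S_y\le\kappa\Big(\sum_i\|g_{i,1}\|+(1+n\kappa)G_X\sum_i\|x_{i,1}\|+n(2+n\kappa)G_XM\alpha T+nD_T\Big).$$

Substituting this into (8) yields (4). $\square$

The original theorem and its rate now follow by comparing constants.

**Corollary 1** (Zhang et al., 2023a, Theorem 1 and Corollary 1). *Under Assumptions 1–4, for every $j\in\mathcal V$,*

$$\mathbf{Regret}_d^j(T)\le C_1+C_2\,\alpha T+\frac{2n}{\alpha}H_T+\frac{C_3}{\alpha}+C_4D_T,$$

*where, with $x_{avg,1}=\frac1n\sum_ix_{i,1}$ and $\kappa=2\Gamma/(1-\sigma)$,*

$$\begin{aligned}
C_1&=nL_X\sum_i\|x_{i,1}-x_{avg,1}\|+nM\kappa\sum_i\|g_{i,1}\|+\big(nL_X+2MG_X+2n\kappa MG_X\big)\frac{n\kappa}{2}\sum_i\|x_{i,1}\|,\\
C_2&=2n^2L_XM+\big(4MG_X+nL_X+2n\kappa MG_X\big)\frac{n^2M\kappa}{2}+\tfrac12nG_XM^2,\\
C_3&=nL_XM,\qquad C_4=n^2M\kappa+nM.
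\end{aligned}$$

*If $\alpha=\gamma\sqrt{(1+H_T)/T}\le1$ for a constant $\gamma>0$, the regret is $\mathcal O(\sqrt{T(1+H_T)}+D_T)$.*

*Proof.* Deleting the nonnegative terms that contain $L_X$ from $C_1$ and $C_2$ leaves exactly $B_1$ and $B_2$. Also $C_3=B_3$ and $C_4=B_4+nM$. For the stated step size, both $\alpha T$ and $(1+H_T)/\alpha$ are constant multiples of $\sqrt{T(1+H_T)}$. $\square$

**Remark 2.** The original proof uses four lemmas and a final reduction. Four of its steps have no counterpart above:

- unrolling the average decision and the average gradient;
- transferring the regret from the average to agent $j$;
- replacing $\nabla F_{t+1}$ by $\nabla F_t$ inside the descent step;
- estimating the endpoint term $F_1(x_{avg,1})-F_T(x_T^*)$.

The second is the source of every $L_X$ term in $C_1$ and $C_2$, and the third is the source of the term $nM$ in $C_4$. Here Assumption 3 serves only to bound $r_1$. Moreover, (4) allows a different agent to be evaluated in each round.

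The next result is not needed for the original theorem. It shows that DOFW-CO attains the centralized rate of Wan et al. (2023), by the finite-difference argument behind Landau's inequality (Landau, 1913).

**Corollary 2.** *Under Assumptions 1–4, for every $j\in\mathcal V$,*

$$\mathbf{Regret}_d^j(T)\le B_1+\big(B_2+n^2\kappa G_XM^2\big)\alpha T+\frac{B_3+2n(1+n\kappa)H_T}{\alpha}.\tag{11}$$

*For the step size of Corollary 1, the regret is $\mathcal O(\sqrt{T(1+H_T)})$.*

*Proof.* Define the seminorm $|w|_X=M^{-1}\max_{a,b\in X}\langle w,a-b\rangle$, which satisfies $|w|_X\le\|w\|$. In the proof of Theorem 1, measure gradients and trackers by $|\cdot|_X$, and keep $\|\cdot\|$ for decisions.

That proof uses three properties of the norm on gradients: the seminorm axioms, Assumption 4, and the bound $\langle w,v_{i,t}-x_t^*\rangle\le M\|w\|$ in (7). All three hold for $|\cdot|_X$. So (4) remains true with each $\omega_t$ replaced by

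$$\omega_t'=\max_i\max_{x\in X}|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)|_X.$$

Let $\varphi=f_{i,t+1}-f_{i,t}$ and $x,a,b\in X$. Applying (2) to both losses gives

$$\big|\varphi(x+\alpha(a-x))-\varphi(x)-\alpha\langle\nabla\varphi(x),a-x\rangle\big|\le\tfrac12G_XM^2\alpha^2,$$

and the same holds with $b$ in place of $a$. Subtracting, and using $|\varphi|\le h_t$ on $X$, we obtain

$$\alpha\langle\nabla\varphi(x),a-b\rangle\le2h_t+G_XM^2\alpha^2.$$

Hence $M\omega_t'\le2h_t/\alpha+G_XM^2\alpha$. The term $B_4D_T$ in (4) can therefore be replaced by $n^2\kappa(2H_T/\alpha+G_XM^2\alpha T)$, which gives (11). $\square$

**Remark 3.** The two corollaries can differ in order. Let $X$ be the probability simplex and $f_{i,t}(x)=f_i(x)+(-1)^t(\mathbf 1^\top x-1)$, with each $f_i$ smooth and convex. Then $H_T=0$ and $D_T=2\sqrt d\,T$. Corollary 1 gives a linear bound, while Corollary 2 gives $\mathcal O(\sqrt T)$. In both corollaries the tuned step size requires $T$ and an estimate of $H_T$, as it does in Zhang et al. (2023a).

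## 4. Conclusions

We have proved the dynamic regret theorem for Algorithm DOFW-CO by following the worst agent in place of the network average. The argument needs one FW recursion and two applications of one consensus lemma. It recovers the original bound with constants that are no larger, and it shows that the function variation alone controls the rate. A natural next question is whether the same potential also shortens the analyses of the quantized and multiple-step variants.

## Appendix A. The key lemma

**Lemma 1.** *Let Assumption 1 hold. Given inputs $u_{i,t}\in\mathbb R^d$, let $z_{i,0}=0$ and $z_{i,t}=\sum_k[A_t]_{ik}(z_{k,t-1}+u_{k,t})$ for $t\ge1$. Then*

$$\sum_{t=1}^T\Delta(z_t)\le\kappa\sum_{t=1}^T\sum_i\|u_{i,t}\|.$$

*The same holds with any seminorm in place of $\|\cdot\|$ on both sides.*

*Proof.* By induction, $z_{i,t}=\sum_{s=1}^t\sum_k[\Phi(t,s)]_{ik}u_{k,s}$. By (3), any two entries of $\Phi(t,s)$ differ by at most $2\Gamma\sigma^{t-s}$. The triangle inequality then gives

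$$\Delta(z_t)\le2\Gamma\sum_{s=1}^t\sigma^{t-s}\sum_k\|u_{k,s}\|.$$

Sum over $t$ and use $\sum_{t\ge s}\sigma^{t-s}=1/(1-\sigma)$. $\square$
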